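# ON THE PRICE OF NOT WAITING: A √2 LAW FOR STOCHASTIC TRANSSHIPMENT ON A RING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In each of T periods, n depots on a ring receive independent, identically distributed net supplies with mean zero and finite positive variance. Imbalances are shipped to neighbours, or carried as stock or backlog, at positive linear costs. For n ≥ T → ∞ we find the leading term of the optimal expected cost for every length of forecast. The here-and-now cost is asymptotically √2 times the wait-and-see cost, whatever the supply distribution and the cost rates. Exact forecasts for T^α periods reduce the ratio to √(2−α). If one depot has an outside market and the holding and backlog rates are equal, the same law holds for all horizons, with min(n,T) in place of T. For n ≥ T it also gives the limiting online-to-offline ratio for bipartite matching with delays on a ring.

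## Introduction

This paper asks how much is lost in a large stochastic linear program when the planner cannot wait and see. Patel [1] evaluated a milk grid, in which transport evens out random regional supplies, by bracketing the mean value of a wait-and-see program. His periods are unconnected, so the planner needs to know only the current supplies. Once the product can be stored, the wait-and-see value presumes knowledge of all future supplies, and it is only a lower bound on the attainable cost [2]. One would like to know how far off it is, and how long a forecast must be to close the gap. Partitioning the sample space is impractical here, since there is a random variable for every region and every period.

We answer both questions for n depots on a ring, over T ≤ n periods. The net supplies are independent and identically distributed, with mean zero and variance 0 < σ² < ∞. The unit costs of shipping, holding and backlog are c, h, b > 0. Suppose the planner always knows the supplies of L ≤ T periods, starting with the current one. We prove that, as T → ∞, the optimal expected cost per depot and period is

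$$(\kappa_1+o(1))\,\sigma\,\sqrt{\frac{c(h+b)}2}\;\sqrt{\frac{2\log T-\log L}{4\pi}},$$

where κ₁ is an absolute constant between 1.41 and 1.60. The here-and-now cost (L = 1) is therefore asymptotically √2 times the wait-and-see cost (L = T). Patel remarked that his iteration bound does not depend on the distribution. Here the limiting ratio depends on neither the distribution nor the costs.

With time as a second coordinate, the wait-and-see program is a planar transportation problem. The square root of a logarithm in such problems goes back to Ajtai, Komlós and Tusnády [3]. The constant for quadratic matching was found in [4]. Armegioiu, Goldman, Grotto and Trevisan [5] found the constants for all power costs, using a stochastic control problem and a Monge–Ampère flow; see also [6]. Our case L = T is a lattice version of their theorem for linear cost, and our constant is defined by a variant of their control problem. The contribution here is the solution when the future is partly or wholly unknown.

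For online problems, Shor [7] found the optimal order of growth in stochastic bin packing. Kanoria [8] used time as an extra dimension in dynamic matching. For two-sided matching on a line, he recently removed a factor of order √log by which the best earlier algorithm exceeded the clairvoyant cost [9]. Matching with delays and random arrivals is studied in [10]. We know of no earlier determination of the limiting ratio, or of the value of forecasts, in these models.

The source of √2 is easy to describe. A planner who knows the future can average a rule that reacts to past imbalances with its mirror image, which prepares for future ones. This halves the variance, as in two-sided filtering [11]. With linear costs, however, no fixed filter of this kind is optimal, and a lower bound must cover every nonlinear policy. It requires prices whose *conditional* increments satisfy the dual constraints surely. In the planar problem a nearly feasible price can be repaired afterwards by Lipschitz truncation, as in [6], but that repair does not control conditional increments. We build exactly feasible prices by stopping their noise input locally at each scale.

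## Some results required for the two bounds

Depots are indexed by j ∈ ℤ_n and periods by t = 1,…,T. We write p = (j,t). The net supplies ξ(p) are i.i.d., with mean zero and variance 0 < σ² < ∞, and ξ_t is the vector of supplies in period t. A plan is u = (q,I), where q(j,t) is the signed shipment from j to j+1 and I(j,t) is the signed stock. Fix a norm ‖·‖ on ℝ² and let Ω be its dual unit ball. Euclidean length is |·|.

**Problem (P)**

$$V(L)=\inf\ \frac1{nT}\,E\sum_p\|u(p)\|$$

subject to

$$I(j,t)-I(j,t-1)+q(j,t)-q(j-1,t)=\xi(j,t),\qquad I(j,0)=0,\tag{1}$$

where u(·,t) may depend only on the ξ_r with r < t+L. Here 1 ≤ L ≤ T.

In the *closed* system the balance equation holds at every depot, and we assume T ≤ n. In the *open* system it is dropped at depot 0, which trades freely with an outside market, and T is arbitrary. Put

$$m=\min(n,T),\qquad L_*=\min(L,m),\qquad s^2=\frac{2\log m-\log L_*}{4\pi}.$$

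Let 𝒞 be the set of symmetric positive definite 2×2 matrices of determinant 1. Let N be a standard normal vector in ℝ². For v > 0 define

$$(S_vg)(x)=\inf_{C\in\mathcal C}E\,g(x+\sqrt v\,C^{1/2}N).$$

For a finite sequence **v** = (v₁,…,v_M) of positive numbers let $g_{\mathbf v}=S_{v_1}\cdots S_{v_M}\|\cdot\|$. Finally put

$$H(\tau,x)=\inf\{g_{\mathbf v}(x):v_1+\dots+v_M=\tau\},\qquad \kappa=H(1,0).$$

**Main Theorem**

*Fix the norm and the supply distribution. Then 0 < κ < ∞. In the closed system with T ≤ n, and in the open system with any T,*

$$V(L)=(\kappa+o(1))\,\sigma s\qquad\text{as } m\to\infty,$$

*uniformly in n, T and L. In particular V(1)/V(T) → √2, and V(L)/V(T) → √(2−α) whenever $\log L_*/\log m\to\alpha$.*

Limits below are taken along an arbitrary sequence of instances with m → ∞, which gives the uniformity. The constants in ≲ and O(·) do not depend on n, T or L.

**Result 1**

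*The functions $g_{\mathbf v}$ and H(τ,·) are even, convex, 1-Lipschitz for ‖·‖, and at least ‖·‖. Subdividing **v** does not increase $g_{\mathbf v}$. Also $H(\tau,x)=\sqrt\tau\,H(1,x/\sqrt\tau)$, and*

$$H(\tau+v,x)\le E\,H(\tau,x+\sqrt v\,C^{1/2}N)\qquad(C\in\mathcal C).\tag{2}$$

*If $C_{x,a}\in\mathcal C$ has eigenvalue a² in the direction of x ≠ 0, then for τ ≤ 3*

$$H(\tau,x)\le E\|x+\sqrt\tau\,C_{x,a}^{1/2}N\|\le\|x\|+O(1/a+a^2/|x|).\tag{3}$$

**Proof**

The operator S_v preserves evenness and the Lipschitz bound. By Jensen's inequality it preserves the lower bound ‖·‖. If g is convex, then E g(x+√v AN) is jointly convex in (x,A), and the positive definite A with det A ≥ 1 form a convex set. Scaling A down to determinant 1 does not increase the expectation, which is an even convex function of the scale. So S_v g is a partial infimum of a convex function, and is convex.

Using the same C twice gives $S_vS_{v'}\le S_{v+v'}$, which is the claim about subdivision. Any two sequences with sum τ have a common subdivision, and the functions are equi-Lipschitz. Hence H(τ,·) is the pointwise limit of a decreasing sequence of them. This gives its properties and, by monotone convergence, (2). The scaling follows from homogeneity of the norm.

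For (3), split the Gaussian vector into its components along and across x, and use

$$E\bigl||x|+\sqrt\tau\,aN_1\bigr|\le(|x|^2+\tau a^2)^{1/2}.$$

(Q.E.D.)

An *ε-barrier* consists of a bounded open convex set 𝒪 ∋ 0 and a smooth function U(τ,y) on [0,1]×𝒪, with negative definite Hessian ∇²U in y, such that

$$\partial_\tau U\le(\det\nabla^2U)^{-1/2}\ \text{ everywhere},\qquad \partial_\tau U\le\varepsilon\ \text{ for } y\notin K.\tag{4}$$

Here K is some compact subset of 𝒪 containing 0.

**Result 2**

*For 0 < ε ≤ 1 there is an ε-barrier with 𝒪 ⊂ (1+O(ε))Ω, U(1,0) ≥ κ and sup U(0,·) ≲ ε.*

**Proof**

We mollify, following Krylov [12]. Let Λ₀(τ,x) be the average of H(τ+τ′,x−x′) against a smooth probability density that is even in x′ and supported in ε² < τ′ < 2ε², |x′| < ε. Inequality (2) passes to Λ₀. Letting v → 0 gives ∂_τΛ₀ ≤ ½ tr(C∇²Λ₀) for every C ∈ 𝒞.

The function Λ = Λ₀ + ε(1+|x|²)^{1/2} satisfies the same inequality and has a positive definite Hessian. Minimizing over C gives

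$$\partial_\tau\Lambda\le(\det\nabla^2\Lambda)^{1/2}.$$

By (3) with a = |x|^{1/3}, H(τ,x) − ‖x‖ → 0 as |x| → ∞, uniformly in τ ≤ 3. Putting the τ-derivative on the mollifier shows that ∂_τΛ → 0 as |x| → ∞, uniformly in τ ∈ [0,1].

The difference Λ − ‖x‖ − ε|x| is bounded. Hence ∇Λ(τ,·) is a diffeomorphism of ℝ² onto the interior 𝒪 of Ω + {|y| ≤ ε} [13, Theorem 26.5]. Put

$$U(\tau,y)=\min_x\,[\Lambda(\tau,x)-x\cdot y].$$

At the minimizing x we have ∂_τU = ∂_τΛ and ∇²U = −(∇²Λ)⁻¹. So (4) holds, with K the image under ∇Λ of [0,1] times a large closed disc. Finally U(0,y) ≤ Λ(0,0) ≲ ε, and evenness and convexity give U(1,0) = Λ(1,0) ≥ κ.

(Q.E.D.)

Extra randomness does not help in (P). Suppose u(·,t) depends on pairs (ξ_r,ζ_r), r < t+L, that are independent for different r. Its conditional expectation given ξ₁,…,ξ_T is an admissible plan and costs no more. In particular we may extend ξ to all t ∈ ℤ. Let 𝒢_t be the σ-field generated by the ξ_r with r < t+L. A field is *adapted* if its values at time t are 𝒢_t-measurable.

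The spatial frequencies are θ ∈ (2π/n)ℤ ∩ (−π,π], and

$$\hat\xi_t(\theta)=n^{-1/2}\sum_j\xi(j,t)e^{-i\theta j}.$$

For a set B of frequencies that is symmetric modulo 2π, let ξ^B be the component of ξ with frequencies in B.

**Lemma 1**

*There is a linear rule for solving (1) that uses only current and past right hand sides. If ξ is standard normal and the rule is applied to ξ^B, then*

$$E|u(p)|^2\lesssim\frac1n\sum_{\theta\in B}\min(m,1/|\theta|)\lesssim\log m.$$

**Proof**

For θ ≠ 0 take

$$\hat I_t=e^{-|\theta|}\hat I_{t-1}+\hat\xi_t,\qquad \hat q_t=\frac{1-e^{-|\theta|}}{1-e^{-i\theta}}\,\hat I_{t-1}.$$

Both have variance ≲ min(T,1/|θ|), and 1/|θ| ≤ n.

The frequency θ = 0 carries the ring average $\bar\xi_t$, which has variance 1/n. If T ≤ n, let it accumulate as stock, with variance at most T/n. If T > n the system is open. Give every depot the stock $I_t=(1-1/n)I_{t-1}+\bar\xi_t$, and ship $q(j,t)=jI_{t-1}/n$ for 0 ≤ j < n. These have variance O(1).

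(Q.E.D.)

**Lemma 2**

*V(L)/σ differs by o(√log m) from the value for standard normal supplies.*

**Proof**

Take σ = 1 and let ζ be a standard normal field. Cut the ring into arcs of between k and 2k depots. The central limit theorem, with convergence of second moments, gives convergence in the quadratic Wasserstein distance. So, independently for each arc and period, we can couple ξ and ζ so that the sum of ν = ξ − ζ over the arc has second moment at most δ_k times the length of the arc, where δ_k → 0.

Let ν̄ be ν averaged over each arc. The field ν − ν̄ can be cleared in the same period by shipments inside the arcs, at cost O(k) per depot and period. The field ν̄ has mean zero and covariance matrix at most δ_k times the identity. So the linear rule of Lemma 1 clears it at cost $O(\sqrt{\delta_k\log m})$.

Adding these two plans to a plan for ζ gives a randomized plan for ξ. The argument is symmetric in ξ and ζ. Let m → ∞ and then k → ∞.

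(Q.E.D.)

*Until the proof of the Main Theorem, ξ is standard normal.* Its components on disjoint symmetric sets of frequencies are then independent. For any integrable field f put

$$Df(j,t)=E\bigl[\bigl(f(j,t)-f(j+1,t),\ f(j,t)-f(j,t+1)\bigr)\bigm|\mathcal G_t\bigr].$$

The next lemma is the usual weak duality for nonanticipative programs [14].

**Lemma 3**

*Let f be bounded and vanish at j = 0 and at t = T+1. Suppose Df(p) ∈ Ω almost surely for 1 ≤ t ≤ T. Then, in both systems,*

$$V(L)\ge\frac1{nT}\sum_pE\,f(p)\xi(p).$$

**Proof**

Multiply (1) by f and sum by parts. For an adapted integrable plan,

$$E\sum f\xi=E\sum Df\cdot u\le E\sum\|u\|.$$

(Q.E.D.)

A *band* is a set B = {θ : λ ≤ |θ| < μ} for which λm → ∞, μ → 0 and the width ω = log(μ/λ) → ∞. We use two kinds. A band is *slow* if μL → 0, and we then put γ = 1. It is *fast* if λL ≥ (log m)², and we then put γ = ½. Define

$$v_B=\frac\gamma n\sum_{\theta\in B}\frac1{2|\theta|}=\frac{\gamma\omega}{2\pi}+o(1).\tag{5}$$

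A *filter* on B is a field

$$Z(j,t)=n^{-1/2}\sum_{\theta\in B}\sum_{d\in\mathbb Z}a(\theta,d)\,\hat\xi_{t-d}(\theta)\,e^{i\theta j},\qquad a(-\theta,d)=\overline{a(\theta,d)}.$$

The kernel a may be scalar or vector valued. The field Z is real and Gaussian, with covariance $n^{-1}\sum_{\theta,d}\operatorname{Re}(aa^*)$ at each point. It is adapted if a vanishes for d ≤ −L. Call it *tame* if

$$\sum_d|a(\theta,d)|^2\lesssim1/|\theta|,\qquad\sum_d|a(\theta,d+1)-a(\theta,d)|\lesssim1.$$

Let |p−p′| be the larger of the ring distance and the time difference. A tame filter satisfies

$$E|Z(p)|^2\lesssim\omega,\qquad E|Z(p)-Z(p')|^2\lesssim\mu|p-p'|.\tag{6}$$

Indeed, B has O(nμ) elements. For a shift by k depots use $|1-e^{i\theta k}|^2\le2|\theta|k$. For a shift by k periods use $\sum_d|a(\theta,d+k)-a(\theta,d)|^2\lesssim k$.

**Lemma 4**

*Let B be slow or fast, and let C range over a compact subset of 𝒞. Let Ξ be the filter with Ξ(j,t) − Ξ(j−1,t) = ξ^B(j,t), and write*

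$$\operatorname{curl}\psi(j,t)=\bigl(\psi(j,t-1)-\psi(j,t),\ \psi(j,t)-\psi(j-1,t)\bigr).$$

*There are scalar filters ψ^C and F^C on B, with ψ^C adapted, such that u^C = (Ξ,0) + curl ψ^C and y^C = DF^C satisfy*

$$\operatorname{Cov}u^C(p)=v_B(C+o(1)),\qquad\operatorname{Cov}y^C(p)=v_B(C^{-1}+o(1)),\qquad E\,F^C(p)\xi^B(p)=2v_B.$$

*The filters u^C, y^C, λψ^C and λF^C are tame. All estimates are uniform in C.*

**Proof**

Put z = (1+iC₁₂)/C₂₂. Then

$$\begin{pmatrix}|z|^2&\operatorname{Im}z\\ \operatorname{Im}z&1\end{pmatrix}=(\operatorname{Re}z)\,C,\qquad\begin{pmatrix}1&-\operatorname{Im}z\\-\operatorname{Im}z&|z|^2\end{pmatrix}=(\operatorname{Re}z)\,C^{-1}.\tag{7}$$

For θ > 0 let $R(d)=e^{-z\theta d}$ if d ≥ 0, and $R(d)=e^{\bar z\theta d}$ if d < 0. The sum of |R(d)|² over d ≥ 0 is (1+o(1))/(2θ Re z). The sum over −L < d < 0 has the same form in a fast band, and is o(1/θ) in a slow band.

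*The plan.* In a slow band take the stock kernel I(d) = R(d) for d ≥ 0. In a fast band take I(d) = R(d)/2 for d ≥ 0 and I(d) = −R(d)/2 for −L < d < 0. All other values are zero. Let ψ^C have kernel I(d)/(1−e^{−iθ}). The shipment kernel is then

$$q(d)=\frac{1_{\{d=0\}}-I(d)+I(d-1)}{1-e^{-i\theta}}.$$

Thus q(d) = (−iz+O(θ))I(d) for d ≥ 1. In a fast band also q(d) = (i z̄+O(θ))I(d) for −L+1 < d < 0. These factors do not depend on d. The remaining values are q(0) = O(1) and, in a fast band, q(−L+1) = O(|R(−L+1)|/θ) = o(1).

For both a = (−iz,1) and a = (i z̄,1), the matrix Re(aa*) is the first one in (7). So each frequency contributes (C+o(1))/(2n|θ|) in a slow band, and 2·¼ times this in a fast band. This proves the first formula.

*The price.* Let F^C have kernel γR(d)/θ for all d. Its value at d = 0 gives the third formula. The kernel of y^C vanishes for d ≤ −L, and otherwise equals

$$\frac\gamma\theta\bigl((1-e^{i\theta})R(d),\ R(d)-R(d+1)\bigr).$$

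This is γR(d)((−i,z)+O(θ)) for d ≥ 0, and γR(d)((−i,−z̄)+O(θ)) for −L < d < 0. Both vectors give the second matrix in (7), and the second formula follows as before.

The four kernels said to be tame each consist of at most two geometric pieces, of the form O(1)·R(d), and at most two further bounded entries. Hence they are tame.

(Q.E.D.)

We shall glue filters together with *tents of size W*, where W = o(m) is a positive integer. Place nodes on the ring at spacings between W and 2W, and in time at the multiples of W. The products of the resulting hat functions form a partition of unity (φ_Q). Each φ_Q is O(1/W)-Lipschitz and vanishes outside the interior of a closed rectangle Q with sides at most 4W. A point lies in at most nine rectangles. Fix a point p_Q on the earliest side of Q, and let t_Q be its time.

The next lemma makes the Gaussian prices bounded while preserving the relation y = DF exactly.

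**Lemma 5**

*In the setting of Lemma 4, let Q be a tent rectangle with 1 ≤ μW ≤ e^{2ω}. There are fields F^Q and y^Q on Q, determined by C and ξ^B, with the following properties.*

*(a) Almost surely, for all p, p′ ∈ Q,*

$$\lambda|F^Q(p)|\le3\omega^2,\qquad|y^Q(p)|\le3\omega^2,\qquad|y^Q(p)-y^Q(p')|\le3\omega^2(\mu|p-p'|)^{1/4}.$$

*(b) y^Q is adapted, and DF^Q = y^Q in the interior of Q. This remains true if C is a $\mathcal G_{t_Q}$-measurable random element of the compact set.*

*(c) For fixed C both fields have mean zero. Uniformly in C and p,*

$$\operatorname{Cov}y^Q(p)=v_B(C^{-1}+o(1)),\qquad E\,F^Q(p)\xi^B(p)=v_B(2+o(1)).$$

**Proof**

For pairs of fields on Q define the norm

$$[F,y]=\lambda\max_Q|F|+\max_Q|y|+\max_{p\ne p'}\frac{|y(p)-y(p')|}{(\mu|p-p'|)^{1/4}}.$$

We first show by chaining that E[F^C,y^C] ≲ ω. Let Z be tame. Put the origin at the lower corner of Q, and let $2^{k_0}\le1/\mu<2^{k_0+1}$. For 0 ≤ k ≤ k₀ let A_k be the largest increment of Z between points of Q ∩ 2^kℤ² at distance at most 2^k. There are $O(e^{4\omega}4^{k_0-k})$ such pairs. By (6) and the usual bound for Gaussian maxima,

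$$E A_k\lesssim2^{-(k_0-k)/2}\sqrt{\omega+k_0-k}.$$

If |p−p′| ≤ 2^k with k ≤ k₀, rounding both points down to successive grids gives $|Z(p)-Z(p')|\le2\sum_{k'\le k}A_{k'}$. So the largest Hölder quotient over distances up to $2^{k_0}$ is $\lesssim\sum_k2^{(k_0-k)/4}A_k$, which has mean O(√ω).

The coarsest grid has O(e^{4ω}) points, at each of which Z has variance O(ω). Hence E max|Z| ≲ ω. Quotients at larger distances are ≲ max|Z|. Applying these bounds to λF^C and y^C proves the claim.

Now write (F^C,y^C) = Σ_r Δ_r on Q, where Δ_r = (F_r,y_r) is the part linear in ξ_r. The Δ_r are independent and symmetric, and their expected norms decay geometrically as r → ±∞. Let 𝓔 be the event that every partial sum $\sum_{r'\le r}\Delta_{r'}$ has norm at most ω².

We use two standard facts [15]. For independent symmetric summands, the probability that some partial sum exceeds a given norm is at most twice the probability that the full sum does (Lévy's inequality). The norm of a centred Gaussian vector exceeds x times its mean with probability $O(e^{-c_0x^2})$, where c₀ > 0 is absolute. Together they give, for some c₁ > 0,

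$$P(\mathcal E^c)\lesssim e^{-c_1\omega^2}.\tag{8}$$

Let χ_r be the indicator that all partial sums ending before r have norm at most ω², and that Δ_r has norm at most 2ω². Define

$$(F^Q,y^Q)=\sum_r\chi_r\Delta_r.$$

Before the first partial sum of norm greater than ω², every χ_r is 1. After it, every χ_r is 0. So the total has norm at most 3ω², which is (a). On 𝓔 every χ_r is 1.

Given C and the earlier supplies, χ_r is an even function of ξ_r, while Δ_r is odd. So χ_rΔ_r has conditional mean zero. Take t ≥ t_Q. Conditioning on 𝒢_t then removes the terms with r ≥ t+L and leaves the others unchanged. By the definition of y^C, y_r(j,t) is zero for r ≥ t+L, and otherwise it is the pair of differences of F_r that appears in D. This proves (b), and also the zero means in (c).

The vectors y^Q(p) and y^C(p) agree on 𝓔 and have fourth moments O(ω⁸). So (8) gives the covariance in (c).

Finally, at p = (j,t) only the term r = t contributes to E F^Q(p)ξ^B(p). Earlier terms are independent of ξ_t, and later ones have conditional mean zero. Hence

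$$E\,F^Q(p)\xi^B(p)=2v_B-E\bigl[(1-\chi_t)F_t(p)\xi^B(p)\bigr].$$

The Gaussian variables F_t(p) and ξ^B(p) have variances O(1/λ) and O(μ). By Hölder's inequality and (8), the last term is $O(e^{\omega/2}P(\mathcal E^c)^{1/2})=o(1)$.

(Q.E.D.)

## Algorithm

The policy treats the bands from long waves to short waves. In each rectangle it looks at the shipment and stock already committed by the longer waves, and chooses the next filter accordingly.

Pass to a subsequence on which $\log L_*/\log m\to\alpha$, and fix ε > 0. Define an increasing bijection J of [0,1] by

$$J(r)=\frac{r+\min(r,1-\alpha)}{2-\alpha}.$$

**1. Choose the feedback maps.** Take **v** with sum 1 and $g_{\mathbf v}(0)\le\kappa+\varepsilon$. Subdivide it so that J(1−α) is a partial sum, possibly the empty one. Let r_k = J⁻¹(v₁+…+v_k) and $g_k=S_{v_{k+1}}\cdots S_{v_M}\|\cdot\|$. Choose Borel maps C_k from ℝ² into a compact subset of 𝒞 such that

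$$E\,g_k\bigl(x+\sqrt{v_k}\,C_k(x)^{1/2}N\bigr)\le g_{k-1}(x)+\varepsilon/M\qquad\text{for all }x.\tag{9}$$

Such maps exist. Outside a large disc use $C_{x,a}$ with a fixed large a. Keeping this matrix for all later steps bounds the left side of (9) by the middle term of (3), while $g_{k-1}\ge\|\cdot\|$. Inside the disc finitely many matrices suffice, by the Lipschitz bound.

**2. Choose the bands.** For a small η > 0 let B_k have edges

$$\lambda_k=m^{-1+r_{k-1}+\eta},\qquad\mu_k=m^{-1+r_k-\eta}.$$

It is slow if r_k ≤ 1−α and fast otherwise. By (5),

$$v_{B_k}/s^2=v_k+O(\eta)+o(1).\tag{10}$$

At level k use tents of size $W_k=\lceil m^{\eta/2}/\lambda_k\rceil$.

**3. Choose the filters.** Start with X₀ = 0. For k = 1,…,M, summing over the tents of level k and using the filters on B_k, put

$$C_Q=C_k(X_{k-1}(p_Q)),\qquad X_k=X_{k-1}+\frac1s\sum_Q\varphi_Q\,u^{C_Q},\qquad\psi_k=\sum_Q\varphi_Q\,\psi^{C_Q}.$$

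**4. Form the plan.** Reset ψ_k(·,0) to zero, and serve $\xi^{B_k}$ by (Ξ,0) + curl ψ_k. Serve all other frequencies by Lemma 1. Add these plans.

A curl contributes zero to the left side of the balance equation, and the reset gives I(·,0) = 0. So the plan satisfies (1). By induction C_Q is $\mathcal G_{t_Q}$-measurable, and φ_Q vanishes up to time t_Q. So the plan is adapted.

## Proof of Asymptotic Optimality of Algorithm

**Theorem 1**

*For standard normal supplies, lim sup V(L)/s ≤ κ.*

**Proof**

It suffices to treat subsequences as above. Constants in this proof may depend on ε but not on η. The matrices C_Q of level k depend only on earlier bands. We may therefore condition on those bands and apply Lemma 4.

Let k′ < k and |p−p′| ≤ 4W_k. By (6), the contribution of level k′ to $s(X_{k-1}(p)-X_{k-1}(p'))$ has L² norm

$$\lesssim(W_k/W_{k'})\sqrt{\log m}+(\mu_{k'}W_k)^{1/2}=o(1).$$

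So $E\|X_{k-1}(p)-X_{k-1}(p_Q)\|=o(1)$ for every rectangle Q of level k that contains p.

Convexity of g_k gives

$$E\,g_k(X_k(p))\le\sum_Q\varphi_Q(p)\,E\,g_k\bigl(X_{k-1}(p)+s^{-1}u^{C_Q}(p)\bigr).$$

Given the earlier bands, $s^{-1}u^{C_Q}(p)$ is a centred Gaussian vector with covariance $v_kC_Q+O(\eta)+o(1)$, by (10). Use the Lipschitz bound to replace $X_{k-1}(p)$ by $X_{k-1}(p_Q)$, apply (9), and change back. This gives

$$E\,g_k(X_k(p))\le E\,g_{k-1}(X_{k-1}(p))+\varepsilon/M+O(\sqrt\eta)+o(1).$$

Summing over k, we have uniformly in p

$$E\|X_M(p)\|\le\kappa+2\varepsilon+O(\sqrt\eta)+o(1).$$

The actual plan differs from sX_M in three ways.

- Differences of the φ_Q in curl ψ_k contribute $O(\sqrt{\log m}/(\lambda_kW_k))=o(1)$ in L².
- The reset changes only q(·,1), by $O(\sqrt{\log m}/\lambda_1)=o(T)$ in L². This adds o(1) to the average cost.
- By Lemma 1, the frequencies outside the bands add $O(\sqrt{1+\eta\log m})$.

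Let m → ∞, then η → 0, and then ε → 0.

(Q.E.D.)

**Theorem 2**

*Let (𝒪,U) be an ε-barrier with 𝒪 ⊂ (1+δ)Ω, where δ ≥ 0. For standard normal supplies,*

$$\liminf\frac{V(L)}s\ \ge\ \frac{U(1,0)-\sup U(0,\cdot)-\varepsilon}{1+\delta}.$$

**Proof**

We may assume that the right side is positive. As in [3], we build a price scale by scale, and add nothing where its slope has come close to the constraint.

*The bands.* Let ω = (log m)^{1/5} and $G=e^{\sqrt\omega}$. Then G grows faster than every power of log m. Fill the two ranges

$$[\,G^2/m,\ 1/(GL_*)\,]\qquad\text{and}\qquad[\,G^2/L_*,\ 1/G\,]$$

with as many bands of width ω as possible, separating consecutive bands by a factor G². Either range may be empty. Bands in the first range are slow and bands in the second are fast.

Number them B₁,…,B_M in increasing order, so that M ≤ log m. The gaps and end pieces have total logarithmic length o(log m). Hence, by (5),

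$$\bar s^{\,2}:=\sum_kv_{B_k}=(1+o(1))s^2.$$

Put $\delta_k=v_{B_k}/\bar s^{\,2}$ and τ_k = 1 − δ₁ − … − δ_k. At level k use tents of size $W_k=\lceil G/\lambda_k\rceil$. Lemma 5 applies to them, and

$$\mu_{k'}W_k\lesssim1/G,\qquad W_k/W_{k'}\lesssim1/G\qquad(k'<k).\tag{11}$$

Every o(1) below is uniform in k, p and the realization.

*The price.* For y ∈ K define

$$\beta(\tau,y)=(\det\nabla^2U)^{-1/2},\qquad C(\tau,y)=-\beta\,\nabla^2U\in\mathcal C.$$

For y ∉ K let β = 0 and let C be the identity. Then β is bounded and C ranges over a compact set. On K we have ½β² tr(C⁻¹∇²U) = −β. So (4) gives, throughout [0,1]×𝒪,

$$-\partial_\tau U+\tfrac12\beta^2\operatorname{tr}(C^{-1}\nabla^2U)\ge-2\beta-\varepsilon.\tag{12}$$

Start with Y₀ = 0. At level k let (β_Q,C_Q) be the value of (β,C) at $(\tau_{k-1},Y_{k-1}(p_Q))$. Take F^Q and y^Q from Lemma 5, with band B_k and matrix C_Q, and put

$$Y_k=Y_{k-1}+\frac1{\bar s}\sum_Q\beta_Q\varphi_Q\,y^Q,\qquad f_k=\frac1{\bar s}\sum_Q\beta_Q\varphi_Q\,F^Q,\qquad f=\sum_kf_k.$$

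By induction Y_k is adapted. The pair (β_Q,C_Q) is $\mathcal G_{t_Q}$-measurable and depends only on earlier bands.

*Feasibility.* Apply Lemma 5(a), Lemma 5(b) and the product rule for differences. The terms in which a difference falls on φ_Q total O(Mω²/G). So

$$Df=Y_M+o(1),\qquad|f|\lesssim M\omega^2m/G^2.\tag{13}$$

Lemma 5(a) also gives

$$|Y_k-Y_{k-1}|\lesssim\omega^2/\bar s=o(1).\tag{14}$$

By Lemma 5(a) and (11), each earlier level varies by O(ω²G^{−1/4}) across a rectangle Q of level k. Hence

$$|Y_{k-1}(p)-Y_{k-1}(p_Q)|\lesssim M\omega^2G^{-1/4}=o(1)\qquad(p\in Q).\tag{15}$$

If $Y_k(p)\ne Y_{k-1}(p)$, then $Y_{k-1}(p_Q)\in K$ for some Q containing p. By (14) and (15), Y_k(p) is then within o(1) of K. Considering the last level at which a change occurred, we see that every Y_k(p) is within o(1) of K. So for large m all the arguments of U below lie in a fixed compact subset of 𝒪.

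*The value.* Fix p, and put $\bar\beta_k=\sum_Q\varphi_Q(p)E\beta_Q$, summed over level k. Condition on all frequencies outside B_k. This fixes β_Q, C_Q and $\xi-\xi^{B_k}$, and F^Q has conditional mean zero. So Lemma 5(c) gives

$$E\,f_k(p)\xi(p)=\bar s\,\delta_k(2\bar\beta_k+o(1)).\tag{16}$$

Concavity of U gives

$$U(\tau_k,Y_k(p))\ge\sum_Q\varphi_Q(p)\,U\bigl(\tau_k,\ Y_{k-1}(p)+\beta_Qy^Q(p)/\bar s\bigr).$$

Given the earlier bands, the increment in each term has mean zero, size o(1), and covariance $\delta_k(\beta_Q^2C_Q^{-1}+o(1))$. By Taylor's formula, the conditional mean of that value of U is

$$U(\tau_{k-1},Y_{k-1}(p))+\delta_k\bigl[-\partial_\tau U+\tfrac12\beta_Q^2\operatorname{tr}(C_Q^{-1}\nabla^2U)+o(1)\bigr].$$

By (15) the derivatives may be evaluated at $(\tau_{k-1},Y_{k-1}(p_Q))$, where (12) applies. Therefore

$$E\,U(\tau_k,Y_k(p))\ge E\,U(\tau_{k-1},Y_{k-1}(p))-\delta_k(2\bar\beta_k+\varepsilon+o(1)).$$

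Sum over k, using Σδ_k = 1 and (16). This gives

$$E\,f(p)\xi(p)\ge\bar s\,\bigl(U(1,0)-\sup U(0,\cdot)-\varepsilon-o(1)\bigr).\tag{17}$$

*The boundary conditions.* For t ≤ T+1 let

$$\rho(j,t)=\min\Bigl\{1,\ \frac{\sqrt G}m\operatorname{dist}(j,0),\ \frac{\sqrt G}m(T+1-t)\Bigr\}.$$

By (13), D(ρf) = ρY_M + o(1). This lies in 𝒪 for large m, because 𝒪 is open, convex and contains 0. Also ρ = 1 on all but a fraction o(1) of the points. Apply Lemma 3 to ρf/(1+δ), and use (17).

(Q.E.D.)

**Proof of the Main Theorem**

Theorem 2 and Result 2, with ε → 0, give lim inf V(L)/s ≥ κ for standard normal supplies. Theorem 1 gives the matching upper bound. Lemma 2 extends the limit to the given distribution.

It remains to show that κ is positive and finite. Since all norms on ℝ² are equivalent, it suffices to treat ‖x‖₁ = |x₁|+|x₂|, whose constant we call κ₁. We show that

$$\sqrt2\le\kappa_1\le\sqrt{8/\pi}.\tag{18}$$

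The upper bound is E‖N‖₁. For the lower bound take 𝒪 = (−1,1)² and

$$U=\sqrt{2(\tau+\varepsilon^2)}\;w(y),\qquad w(y)=\sqrt{(1-y_1^2)(1-y_2^2)}.$$

The Hessian of w is negative definite, w² det∇²w = 1 − y₁²y₂² ≤ 1, and w → 0 at the boundary. So (𝒪,U) is an ε-barrier, with U(1,0) ≥ √2 and U(0,·) ≤ √2 ε. Theorems 1 and 2, with ε → 0, give κ₁ ≥ √2.

(Q.E.D.)

## Application to a Supply Grid and to Matching with Delays

**Corollary 1**

*In the closed system with T ≤ n, charge c|q| + hI⁺ + bI⁻, with c, h, b > 0. As T → ∞, uniformly in n and L, the optimal expected cost per depot and period is*

$$(\kappa_1+o(1))\,\sigma s\,\sqrt{c(h+b)/2}.$$

**Proof**

Total stock has mean zero under every plan. So the expected cost is that of the norm c|q| + ½(h+b)|I|. This norm equals $\sqrt{c(h+b)/2}\,\|Au\|_1$ for a positive diagonal matrix A of determinant 1. The map C ↦ ACA permutes 𝒞, so composing a norm with A leaves κ unchanged.

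(Q.E.D.)

The limiting ratios are as follows.

| Forecast length L | T^{o(1)} | T^{1/4} | T^{1/2} | T^{3/4} | T |
|---|---|---|---|---|---|
| Cost ÷ wait-and-see cost | 1.414 | 1.323 | 1.225 | 1.118 | 1 |

Thus perfect information saves, in the limit, the fraction 1 − 1/√2 of the here-and-now cost, or about 29 per cent. A forecast of any fixed length saves nothing to leading order.

The feedback in the algorithm is needed. A single fixed matrix C gives the constant

$$E\|C^{1/2}N\|_1=\sqrt{2/\pi}\,(\sqrt{C_{11}}+\sqrt{C_{22}})\ge\sqrt{8/\pi}.$$

On the other hand, the upper bound in (18) is strict. Take **v** = (½,½) and use the identity in the first step. Whenever |x₁| ≠ |x₂|, the cost of the second step with C = diag(a²,a⁻²) has a nonzero derivative at a = 1, so it can be improved.

In *bipartite matching with delays*, whole units of supply and demand arrive at the depots. Matching a supply unit to a demand unit that are both present costs c times their distance on the ring. Each unmatched supply unit costs h per period, and each unmatched demand unit costs b, up to period T.

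**Corollary 2**

*Let T ≤ n. Suppose the pairs of arrival counts are i.i.d. over depots and periods, and their difference has mean zero and variance 0 < σ² < ∞. Then the optimal matching cost with forecast length L obeys the formula of Corollary 1. In particular, the ratio of the optimal online expected cost to the expected offline cost tends to √2.*

**Proof**

Let ξ be the difference of the counts. A matching policy gives a plan of no greater cost, by shipping along a shortest arc whenever a pair is matched.

Conversely, take a plan and round its cumulative shipments down to integers. Each q and each I changes by at most 1. This costs O(1) = o(s) per depot and period and uses no more information.

Simulate the integer plan with signed tokens. An arrival creates a token of its own sign, tied to the arriving unit. A unit shipment creates a negative token at its origin and a positive token at its destination, tied to each other. Opposite tokens at one depot cancel, and their ties are joined. Closed loops are discarded. When a tie joins two real units, they have opposite signs, and we match them.

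After cancellation, the tokens at each depot represent its stock. Every waiting unit is tied to a distinct token of the same sign, so the waiting cost is at most the stock and backlog cost. The distance between the ends of a tie is at most the number of shipments it contains. So the distance cost is at most the shipping cost.

(Q.E.D.)

## Conclusion

For balanced i.i.d. supplies on a ring, the wait-and-see and here-and-now programs reduce to the same control problem. Each spatial scale contributes variance at one rate if the forecast covers it, and at twice that rate if it does not. This determines the ratio of the two values and the worth of every length of forecast, although κ is not known here in closed form.

The results are asymptotic. We prove no rate of convergence, and convergence may be slow because the leading term grows only as √log m. Unequal mean supplies, other networks, and unequal holding and backlog rates in the open system are not treated.

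## REFERENCES

1. Patel, N.R., "On Wait-and-See Stochastic Linear Programs: An Application and an Algorithm", Working Paper 164, Indian Institute of Management, Ahmedabad (1977).
2. Madansky, A., "Inequalities for Stochastic Linear Programming Problems", Management Science, Vol. 6 (1960), pp. 197–204.
3. Ajtai, M., J. Komlós and G. Tusnády, "On Optimal Matchings", Combinatorica, Vol. 4 (1984), pp. 259–264.
4. Ambrosio, L., F. Stra and D. Trevisan, "A PDE Approach to a 2-Dimensional Matching Problem", Probability Theory and Related Fields, Vol. 173 (2019).
5. Armegioiu, V., M. Goldman, F. Grotto and D. Trevisan, "Exact Asymptotics for the 2D Euclidean Random Matching Problem", arXiv:2609.08717 (2026).
6. Huang, W., R. Wang, Y. Wu and D. Meng, "Exact Endpoint Asymptotics and Almost-Sure Limits for Uniform Empirical Measures in Two Dimensions", arXiv:2610.21070 (2026).
7. Shor, P.W., "How to Pack Better than Best Fit: Tight Bounds for Average-Case On-Line Bin Packing", Proc. 32nd IEEE Symposium on Foundations of Computer Science (1991).
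8. Kanoria, Y., "Dynamic Spatial Matching", arXiv:2105.07329 (2021).
9. Kanoria, Y., "Near-Clairvoyant Dynamic Two-Sided Matching on the Line", arXiv:2611.39087 (2026).
10. Mari, M., M. Pawłowski, R. Ren and P. Sankowski, "Online Matching with Delays and Stochastic Arrival Times", arXiv:2210.07018 (2022).
11. Wiener, N., "Extrapolation, Interpolation, and Smoothing of Stationary Time Series", MIT Press (1949).
12. Krylov, N.V., "On the Rate of Convergence of Finite-Difference Approximations for Bellman's Equations", St. Petersburg Mathematical Journal, Vol. 9 (1998).
13. Rockafellar, R.T., "Convex Analysis", Princeton University Press (1970).
14. Rockafellar, R.T. and R.J-B Wets, "Nonanticipativity and L¹-Martingales in Stochastic Optimization Problems", Mathematical Programming Study, Vol. 6 (1976).
15. Ledoux, M. and M. Talagrand, "Probability in Banach Spaces", Springer (1991), Chapters 2 and 3.
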